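\documentclass{article}
\usepackage{amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\toP}{\stackrel{\mathrm{P}}{\to}}

\begin{document}

\title{An elementary proof of the central limit theorem for random design
regression with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulik and Lorek gave conditions under which the Nadaraya--Watson estimator is
asymptotically normal at the usual rate despite long memory in the errors and
the predictors. We prove their theorem without martingales or Hermite
expansions, using Lindeberg's theorem for independent variables and one
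elementary covariance bound. The argument also yields their limit theorem for
the shape function, with two of its conditions removed.
\end{abstract}

\section{Introduction}

Suppose that we observe pairs $(X_i,Y_i)$ satisfying
\[
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
\]
where the sequence of errors is independent of the sequence of predictors, and
both may have long memory. For a small bandwidth $h$, the kernel estimator of
$m$ behaves as it does for independent data. For a large one, the memory takes
over; see \cite{CM,Hid,MW}. The main theorem of Kulik and Lorek
\cite[Proposition 2.1]{KL} gives conditions for the first regime in two
settings: i.i.d.\ predictors with general errors, and Gaussian long memory
predictors with linear errors.

Their proof uses martingale approximation, as in \cite{MW}. The estimator is
split into five terms, the martingale central limit theorem is applied to one,
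and three others are expanded in Hermite polynomials. We prove the whole
theorem with a split into two terms. One involves only the predictors and has
small variance. The other, after a centring in the first setting, is a sum of
\emph{independent} variables once we condition on the right sequence: the
errors in the first setting, and the predictors in the second. The dependence
of the predictors therefore enters only through the laws of pairs
$(X_i,X_l)$. We handle such a pair by conditioning on a common Gaussian factor.

The ingredients have a history. Conditioning on the errors is the argument of
Longla and Peligrad \cite{LP}, whose theorem essentially covers the first
setting when $m$ is constant; see \cite{HLMH} for a recent extension to linear
regression. Lemma \ref{lem:clt}(a) below is theirs. That argument needs
independent kernel weights, so it does not reach the second setting. Rewriting
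a weighted sum of a linear process in terms of its innovations is classical
\cite{IL}. It was used for fixed design kernel regression in \cite{R97} and,
as we recall, for random regressors in \cite{RH,R11}. The closest of these is
Robinson \cite{R11}, who treats linear errors under conditions on the
difference between joint densities of the regressors and products of their
marginals. The common factor representation is also classical; see \cite{DS}.
Our contribution is the short route from these devices to the full theorem of
\cite{KL}. The single first moment bound \eqref{eq:key} gives both hypotheses
of Lindeberg's theorem, and the inequality \eqref{eq:factor} replaces all the
Hermite expansions.

Section \ref{sec:results} states the assumptions and the two limit theorems,
Section \ref{sec:examples} illustrates the conditions, and Section
\ref{sec:proofs} contains the proofs. The results of \cite{KL} on integrated
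risk and bandwidth selection are not considered.

\section{Results}\label{sec:results}

\subsection{Assumptions and estimators}

We keep the labels of \cite{KL}. The predictors have marginal density $f$ and
satisfy one of the following.
\begin{itemize}
\item[(P1)] The $X_i$ are i.i.d.
\item[(P2)] $X_i=\sum_{k\ge0}a_k\zeta_{i-k}$ has variance $1$, where the
$\zeta_j$ are i.i.d.\ centred Gaussian, $a_0=1$, and
$a_k=A_0k^{-(\alpha_X+1)/2}$ for $k\ge1$, with $\alpha_X\in(0,1)$.
\end{itemize}
The errors have mean $0$ and variance $1$. They are built from an i.i.d.\
sequence $(\eta_j)$, independent of the predictors, in one of two ways.
\begin{itemize}
\item[(E0)] $\ve_i=G(\eta_i,\eta_{i-1},\ldots)$ for a measurable $G$. In
particular, $(\ve_i)$ is stationary and ergodic.
\item[(E2)] $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$, where $\E\eta_1=0$,
$\E\eta_1^2<\infty$, $c_0=1$, and $c_k\sim C_0k^{-(\alpha+1)/2}$ with
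$C_0\ne0$, $\alpha\in(0,1)$. As is standard, this gives
$\Var(\sum_{i=1}^n\ve_i)\sim C_1^2n^{2-\alpha}$ with $C_1>0$.
\end{itemize}

Fix $x$ with $f(x)>0$. We assume that $f'$, $m'$ and $m''$ exist and are
bounded. Being a Lipschitz density, $f$ is then bounded. The kernel $K$ is a
bounded probability density with mean zero and finite variance, and
$\kappa_1=\int K^2$. The bandwidth $h=h_n$ satisfies $h\to0$ and
$nh\to\infty$. With $K_i=K((x-X_i)/h)$, put
\[
\hat f(x)=\frac1{nh}\sum_{i=1}^nK_i,\qquad
\hat m(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad
m_n(x)=\frac{\E[K_1m(X_1)]}{\E K_1},
\]
where $0/0=0$. For the shape function $m^*=m-\int mf$, the corresponding
quantities are
\[
\widehat{m^*}(x)=\hat m(x)-\frac1n\sum_{i=1}^nY_i,\qquad
m_n^*(x)=m_n(x)-\int mf.
\]

\subsection{Central limit theorems}

Write $\bar\ve_n=n^{-1}\sum_{i=1}^n\ve_i$. Three bandwidth conditions will
appear:
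\begin{gather}
\sqrt{nh}\,\bar\ve_n\toP0, \tag{B}\\
h^5n^{1-\alpha_X}\to0, \tag{C1}\\
hn^{1-\alpha_X}\to0. \tag{C2}
\end{gather}

\begin{prop}\label{prop:main}
Suppose that either {\rm(P1), (E0), (B)} hold, or {\rm(P2), (E2), (B), (C1)}
hold. Then
\[
\sqrt{\frac{nh\hat f(x)}{\kappa_1}}\,\bigl(\hat m(x)-m_n(x)\bigr)\tod N(0,1).
\]
\end{prop}

\begin{rem}
This contains \cite[Proposition 2.1]{KL}. With
$\mathcal H_i=\sigma(\eta_j:j\le i)$, the conditions (A) and (B1) imposed
there are
\[
\sqrt{\frac hn}\sum_{i=1}^n\bigl(\E[\ve_i|\mathcal H_{i-1}]-\ve_i\bigr)\toP0,
\qquad
\sqrt{\frac hn}\sum_{i=1}^n\E[\ve_i|\mathcal H_{i-1}]\toP0.
\]
Subtracting the first from the second gives (B). The fourth moment of
$\eta_1$, which is part of (E2) in \cite{KL}, is not needed.
\end{rem}

\begin{prop}\label{prop:shape}
Suppose that either {\rm(P1), (E0)} hold and $\E[m^2(X_1)]<\infty$, or
{\rm(P2), (E2), (C2)} hold. Then
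\[
\sqrt{\frac{nh\hat f(x)}{\kappa_1}}\,
\bigl(\widehat{m^*}(x)-m_n^*(x)\bigr)\tod N(0,1).
\]
\end{prop}

\begin{rem}
In \cite{KL}, (E2) is a standing assumption under (P2). Proposition
\ref{prop:shape} is thus their Proposition 2.3 without its conditions (A) and
(B2): the memory of the errors puts no restriction on the bandwidth.
\end{rem}

\section{Examples}\label{sec:examples}

\begin{ex}[Errors with a variance bound]
By Chebyshev's inequality, (B) holds if $\Var(\sum_{i=1}^n\ve_i)=o(n/h)$. For
uncorrelated errors, such as stochastic volatility or LARCH sequences, this is
automatic.
\end{ex}

\begin{ex}[Linear errors]
Under (E2), condition (B) is equivalent to $hn^{1-\alpha}\to0$, as shown in
Section \ref{sec:main}. For $h=n^{-1/5}$ this means $\alpha>4/5$, while (C1)
holds for every $\alpha_X$.
\end{ex}

\section{Proofs}\label{sec:proofs}

We use Lindeberg's theorem \cite[Theorem 27.2]{Bil} in conditional form.
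Suppose that, given a $\sigma$-field $\mathcal G$, the variables $\xi_{nj}$ in
each row are independent and centred, and that for a constant $v>0$,
\[
V_n=\sum_j\E[\xi_{nj}^2|\mathcal G]\toP v,\qquad
L_n=\sum_j\E[\xi_{nj}^2\min(1,|\xi_{nj}|)\,|\mathcal G]\toP0.
\]
Then $\sum_j\xi_{nj}\tod N(0,v)$. (Apply the usual theorem along subsequences
on which both limits hold almost surely, and integrate the conditional
characteristic functions. From an infinite row, first discard a tail of
conditional variance below $1/n$.) In particular, for $(\eta_j)$ as in (E2)
and weights $b_{nj}$ independent of that sequence,
\begin{equation}\label{eq:weights}
\E\eta_1^2\sum_jb_{nj}^2\toP v,\quad \sup_j|b_{nj}|\toP0
\quad\Longrightarrow\quad \sum_jb_{nj}\eta_j\tod N(0,v),
\end{equation}
because $\E[\eta_1^2\min(1,t|\eta_1|)]\to0$ as $t\downarrow0$.

Below, $C$ denotes constants that do not depend on $n$ or on the lag $k$.
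Splitting the sums at $j=k$ gives, under (P2) and (E2) respectively,
\begin{equation}\label{eq:conv}
\sum_{j\ge0}|a_ja_{j+k}|\le Ck^{-\alpha_X},\qquad
\gamma_k:=\sum_{j\ge0}|c_jc_{j+k}|\le Ck^{-\alpha},\qquad k\ge1.
\end{equation}

Set $\mu=\E K_1$, $\sigma^2=\kappa_1f(x)$ and
\[
g_1(u)=K\Bigl(\frac{x-u}h\Bigr),\qquad g_2(u)=g_1^2(u),\qquad
g_3(u)=g_1(u)\bigl(m(u)-m_n(x)\bigr).
\]
Note that $\E g_3(X_1)=0$. Our decomposition is
\begin{equation}\label{eq:dec}
\sqrt{nh}\,\hat f(x)\bigl(\hat m(x)-m_n(x)\bigr)
=\frac1{\sqrt{nh}}\sum_{i=1}^ng_3(X_i)+\frac1{\sqrt{nh}}\sum_{i=1}^nK_i\ve_i
=:R_n+T_n.
\end{equation}

We need the usual kernel estimates. Uniformly over functions $\psi$ with
$|\psi|$ and $|\psi'|$ bounded by a given constant,
\begin{equation}\label{eq:taylor}
\int g_1\psi=h\psi(x)+O(h^2),\quad
\int g_2\psi=\kappa_1h\psi(x)+O(h^2),\quad
\int g_3\psi=O(h^3).
\end{equation}
The first two follow by a change of variable. For the third, the expansion
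\[
(m(u)-m(x))\psi(u)=m'(x)\psi(x)(u-x)+O((u-x)^2),
\]
valid for all $u$, gives $\int g_1(m-m(x))\psi=O(h^3)$, since $K$ has mean
zero. Taking $\psi=f$ shows that $m_n(x)-m(x)=O(h^2)$, so $m(x)$ may be
replaced by $m_n(x)$. It also follows that
$g_3^2(u)\le Cg_1(u)((u-x)^2+h^4)$. Hence
\begin{equation}\label{eq:moments}
\mu\sim hf(x),\quad \E K_1^2\sim h\sigma^2,\quad \E K_1^4=O(h),\quad
\E g_3^2(X_1)=O(h^3).
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:main}

The two lemmas stated here are proved right after the proposition.

\begin{lem}\label{lem:cov}
Under {\rm(P2)}, for $k\ge1$,
\[
\bigl|\Cov(g(X_1),g(X_{1+k}))\bigr|\le Ck^{-\alpha_X}\times
\begin{cases}
h^2&\text{if $g=g_1$ or $g=g_2$},\\
h^6&\text{if $g=g_3$},\\
1&\text{if $g=m$}.
\end{cases}
\]
\end{lem}

Summing these covariances and using \eqref{eq:moments} on the diagonal, we get
for $p=1,2$,
\[
\Var\Bigl(\frac1{nh}\sum_{i=1}^nK_i^p\Bigr)\le\frac C{nh}+Cn^{-\alpha_X},
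\qquad \E R_n^2\le Ch^2+Ch^5n^{1-\alpha_X}.
\]
Under (P1) the same bounds hold without the terms containing $\alpha_X$. So
under either (P1) or (P2),
\begin{equation}\label{eq:lln}
\hat f(x)\toP f(x),\qquad \frac1{nh}\sum_{i=1}^nK_i^2\toP\sigma^2.
\end{equation}
Moreover, $R_n\toP0$ under (P1), and under (P2) with (C1). By \eqref{eq:dec}
and Slutsky's lemma, it remains to show that $T_n\tod N(0,\sigma^2)$. Let
\begin{equation}\label{eq:centre}
T_n^\circ=\frac1{\sqrt{nh}}\sum_{i=1}^n(K_i-\mu)\ve_i
=T_n-\frac\mu h\sqrt{nh}\,\bar\ve_n .
\end{equation}

\begin{lem}\label{lem:clt}
{\rm(a)} Under {\rm(P1)} and {\rm(E0)}, $T_n^\circ\tod N(0,\sigma^2)$.

{\rm(b)} Assume {\rm(P2)}. Let $\ve_i=\sum_{k\ge0}c_k\eta_{i-k}$ have variance
$s^2>0$, with $(\eta_j)$ as in {\rm(E2)} and any square summable $(c_k)$. If
$h\sum_{k=1}^n\gamma_k\to0$, then $T_n\tod N(0,s^2\sigma^2)$.
\end{lem}

Under (P1), part (a), \eqref{eq:centre} and (B) finish the proof.

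Under (P2) and (E2), we check the hypothesis of part (b). The variable
$n^{\alpha/2}\bar\ve_n$ is a weighted sum of the $\eta_j$ whose variance tends
to $C_1^2$. By Cauchy--Schwarz, its weights are at most
$n^{(\alpha-1)/2}(\sum_kc_k^2)^{1/2}\to0$ in absolute value, so by
\eqref{eq:weights} it has a nondegenerate normal limit. Since
$\sqrt{nh}\,\bar\ve_n=(hn^{1-\alpha})^{1/2}\,n^{\alpha/2}\bar\ve_n$, condition
(B) is equivalent to $hn^{1-\alpha}\to0$. Now \eqref{eq:conv} gives
$h\sum_{k=1}^n\gamma_k\le Chn^{1-\alpha}\to0$. \qed

\subsubsection{Proof of Lemma \ref{lem:cov}}

Let $r=\Cov(X_1,X_{1+k})$. By \eqref{eq:conv}, $|r|\le Ck^{-\alpha_X}$. Also
$r=\Cov(X_1,X_{1+k}-\zeta_{1+k})$, so
$|r|\le\rho:=(1-\E\zeta_1^2)^{1/2}<1$. Put $\tau=\sqrt{1-|r|}$, and let
$W,Z,Z'$ be independent standard normal variables. Then $(X_1,X_{1+k})$ has
the law of
\[
\bigl(\sqrt{|r|}\,W+\tau Z,\ \pm\sqrt{|r|}\,W+\tau Z'\bigr),
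\]
where $\pm$ is the sign of $r$. Let $\Psi(y)=\E g(y+\tau Z)$. Conditioning on
$W$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:factor}
\bigl|\Cov(g(X_1),g(X_{1+k}))\bigr|
\le\Var\,\Psi\bigl(\sqrt{|r|}\,W\bigr)\le|r|\sup_y|\Psi'(y)|^2 .
\end{equation}
For $g=m$ we have $|\Psi'|\le\sup|m'|$. For $g=g_p$ we have
$\Psi'(y)=-\int g_p(u)\varphi_\tau'(u-y)\,du$, where $\varphi_\tau$ is the
$N(0,\tau^2)$ density. As $\tau^2\ge1-\rho$, the functions $\varphi_\tau'$ and
$\varphi_\tau''$ are bounded uniformly in $k$. So \eqref{eq:taylor} gives
$|\Psi'|\le Ch$ for $p=1,2$, and $|\Psi'|\le Ch^3$ for $p=3$. \qed

\subsubsection{Proof of Lemma \ref{lem:clt}}

(a) Condition on the errors. The variables
$\xi_{ni}=(K_i-\mu)\ve_i/\sqrt{nh}$ are then independent and centred. By
\eqref{eq:moments}, the ergodic theorem, boundedness of $K$ and dominated
convergence,
\[
V_n=\frac{\Var K_1}h\cdot\frac1n\sum_{i=1}^n\ve_i^2\toP\sigma^2,\qquad
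\E L_n\le C\,\E\Bigl[\ve_1^2\min\Bigl(1,\frac{C|\ve_1|}{\sqrt{nh}}\Bigr)\Bigr]
\to0 .
\]
Thus Lindeberg's theorem applies.

(b) Put $c_k=0$ for $k<0$, and define
\[
b_{nj}=\frac1{\sqrt{nh}}\sum_{i=1}^nK_ic_{i-j},\qquad
d_{nj}=\frac1{nh}\sum_{i=1}^nK_i^2c_{i-j}^2 .
\]
Then $T_n=\sum_jb_{nj}\eta_j$, the weights depend only on the predictors, and
$d_{nj}$ is the diagonal part of $b_{nj}^2$. Boundedness of $K$ and
\eqref{eq:lln} give
\begin{equation}\label{eq:diag}
\sup_jd_{nj}\le\frac C{nh}\to0,\qquad
\E\eta_1^2\sum_jd_{nj}=\frac{s^2}{nh}\sum_{i=1}^nK_i^2\toP s^2\sigma^2 .
\end{equation}
For $i\ne l$, Lemma \ref{lem:cov} gives
$\E[K_iK_l]=\mu^2+\Cov(K_i,K_l)\le Ch^2$. Therefore
\begin{equation}\label{eq:key}
\E\sum_j|b_{nj}^2-d_{nj}|
\le\frac1{nh}\sum_{i\ne l}\E[K_iK_l]\,\gamma_{|i-l|}
\le Ch\sum_{k=1}^n\gamma_k\to0 .
\end{equation}
So both limits in \eqref{eq:diag} hold in probability with $b_{nj}^2$ in place
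of $d_{nj}$, and \eqref{eq:weights} applies. \qed

\subsection{Proof of Proposition \ref{prop:shape}}

Let $U_n=n^{-1}\sum_{i=1}^nm(X_i)-\int mf$. From \eqref{eq:dec} and
\eqref{eq:centre},
\[
\sqrt{nh}\,\hat f(x)\bigl(\widehat{m^*}(x)-m_n^*(x)\bigr)
=T_n^\circ+R_n-\frac{\bar\ve_n}{\sqrt{nh}}\sum_{i=1}^n(K_i-\mu)
-\hat f(x)\sqrt{nh}\,U_n .
\]
Since (C2) implies (C1), we still have $R_n\toP0$. Independence in the first
case, and Lemma \ref{lem:cov} with (C2) in the second, give
\begin{equation}\label{eq:abs}
\sum_{i,l=1}^n|\Cov(K_i,K_l)|\le Cnh,\qquad nh\,\E U_n^2\to0 .
\end{equation}
As $\bar\ve_n\toP0$, the last two terms of the decomposition are also
$o_P(1)$. It remains to show that $T_n^\circ\tod N(0,\sigma^2)$. Under (P1)
this is Lemma \ref{lem:clt}(a).

Under (P2), fix $q\ge1$. Define $T_{n,q}^\circ$ like $T_n^\circ$, but with the
errors $\sum_{k=0}^qc_k\eta_{i-k}$, whose variance we denote by $s_q^2$. For
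these errors $\gamma_k=0$ when $k>q$, and the sample mean is $O_P(n^{-1/2})$.
Lemma \ref{lem:clt}(b) and \eqref{eq:centre} therefore give
$T_{n,q}^\circ\tod N(0,s_q^2\sigma^2)$. The discarded parts of the errors have
variance $1-s_q^2$ and are independent of the predictors, so by
\eqref{eq:abs},
\[
\E(T_n^\circ-T_{n,q}^\circ)^2
\le\frac{1-s_q^2}{nh}\sum_{i,l=1}^n|\Cov(K_i,K_l)|\le C(1-s_q^2),
\]
with $C$ independent of $q$. Hence, for every real $t$,
\[
\limsup_{n\to\infty}
\bigl|\E e^{\mathrm{i}tT_n^\circ}-e^{-t^2s_q^2\sigma^2/2}\bigr|
\le C|t|(1-s_q^2)^{1/2}.
\]
Let $q\to\infty$, so that $s_q^2\to1$. \qed

\end{document}
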